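# A Short Proof of the Entropy Bound for Information Guided Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Song, Xie and Pokutta that bounds the posterior entropy of a Gaussian signal when Info-Greedy Sensing uses an inaccurate covariance matrix. The original proof follows the covariance error through $K$ updates and loses a factor of 4 in each. We treat all measurements at once, so that a single comparison of determinants suffices. The conclusion is stronger, and the admissible error is larger by a factor of $4^{K+1}$, which is best possible. A similar comparison gives their bound on the additional sensing power.

## I. Introduction

In sequential compressed sensing, a signal is acquired through noisy linear measurements that are designed one at a time, with uses in imaging and network monitoring. The Info-Greedy Sensing framework of Braun, Pokutta and Xie [1] bases each design on conditional mutual information. For a Gaussian signal this requires the covariance matrix $\Sigma$, of which usually only an estimate $\widehat\Sigma$ is available.

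Song, Xie and Pokutta [2] quantified the effect of using $\widehat\Sigma$. Their central result [2, Theorem 2], which first appeared in [3], bounds the true posterior entropy after each of $K$ measurements, provided that $\|\widehat\Sigma-\Sigma\|$ is exponentially small in $K$. Its proof combines (1) a recursion for the distance between the true and assumed posterior covariances; (2) a recursion for the trace of the true one; (3) a lemma on preservation of rank; and (4) a chain of estimates that turns the recursions into a contraction of the trace. We know of no simpler proof in the literature. Our comparison is with [2] and [3]; we have not seen the proofs in the later journal article [4].

In this paper we prove the theorem without these recursions and under a hypothesis that does not involve $K$. We then do the same for the power bound [2, Theorem 3]. No result of [1]–[4] is assumed.

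The tools are familiar. The determinant formula for information gain is classical in Bayesian experimental design [5], and Liu, Chong and Scharf [6, eq. (22)] use it for greedy sensing with a correct, nonsingular prior. Replacing a spectral norm ball by its worst element is standard for uncertain Gaussian channels; see, e.g., [7]. For the power bound we compute the actual error covariance of a misspecified estimator, as is done for Kalman filters [8]. From [2] we keep two ideas: passing from volume to trace by the arithmetic-geometric mean inequality, and lowering the stopping threshold to restore precision. Our contribution is the observation that these tools make the step-by-step perturbation analysis unnecessary.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $X\preceq Y$ means that $Y-X$ is positive semi-definite. We write $\operatorname{pdet}(X)$ for the product of the non-zero eigenvalues of $X$, and $\chi_n^2(p)$ for the $p$-quantile of the chi-squared law with $n$ degrees of freedom.

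## II. Info-Greedy Sensing

Let $x\sim\mathcal N(0,\Sigma)$ be a signal in $\mathbb R^n$, where $\Sigma$ has rank $s\ge1$. We observe
$$y_j=a_j^\intercal x+w_j,\qquad j=1,\dots,K,$$
where the $w_j\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of $x$. Measurement $j$ costs power $\beta_j=\|a_j\|^2$. The target is an estimate with $\|\hat x-x\|\le\varepsilon$ with probability at least $p$. Put
$$\chi\triangleq\varepsilon^2/\chi_n^2(p).$$
The procedure analyzed in [2] is the following, with threshold $\tau=\chi$.

> **Algorithm 1** (Info-Greedy Sensing with threshold $\tau>0$)
>
> Start from $\mu=0$ and $\Gamma=\widehat\Sigma\succeq0$. While $\|\Gamma\|>\tau$:
>
> 1. Take the top eigenvalue $\lambda$ of $\Gamma$ and a unit eigenvector $u$, breaking ties by a fixed rule.
> 2. Set $\beta=\sigma^2(1/\tau-1/\lambda)$ and $a=\sqrt\beta\,u$, and observe $y=a^\intercal x+w$.
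> 3. Set $\mu\leftarrow\mu+\Gamma a\,(y-a^\intercal\mu)/(\beta\lambda+\sigma^2)$.
> 4. Set $\Gamma\leftarrow\Gamma-\Gamma aa^\intercal\Gamma/(\beta\lambda+\sigma^2)$.
>
> Return $\hat x=\mu$.

Step 4 subtracts $(\lambda-\tau)uu^\intercal$ from $\Gamma$. It lowers the measured eigenvalue to $\tau$ and changes nothing else. Hence $K$ is the number of eigenvalues of $\widehat\Sigma$ above $\tau$, and
$$a_j=\sqrt{\beta_j}\,\hat u_j,\qquad \beta_j=\sigma^2\left(\frac1\tau-\frac1{\max\{\hat\lambda_j,\tau\}}\right),\tag{1}$$
where $\hat u_1,\dots,\hat u_n$ is an orthonormal eigenbasis of $\widehat\Sigma$ with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. In particular, the $a_j$ do not depend on the observations. We use (1) for all $j\le n$, so that $\beta_j=0$ for $j>K$. The signal-to-noise ratio that the algorithm predicts for measurement $j$ is
$$t_j\triangleq\beta_j\hat\lambda_j/\sigma^2.$$

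## III. Performance Bounds

We state the entropy bound first and the power bound second. Both are proved in Appendix B.

### A. Entropy with model mismatch

Let $\Sigma_k$ be the true covariance of $x$ given $y_1,\dots,y_k$, with $\Sigma_0=\Sigma$. The posterior entropy, taken on the $s$-dimensional subspace that carries the signal, is
$$\mathbb H_k\triangleq\mathbb H[x\mid y_j,a_j,\ j\le k]=\tfrac12\ln\left[(2\pi e)^s\operatorname{pdet}(\Sigma_k)\right].\tag{2}$$

**Theorem 1** (Posterior entropy). *Run Algorithm 1 with $\tau=\chi$. Suppose that for some $\delta\in(0,1)$,*
$$\|\widehat\Sigma-\Sigma\|\le\delta\chi.\tag{3}$$
*Then for $k=1,\dots,K$,*
$$\mathbb H_k\le\mathbb H_0-\frac12\sum_{j=1}^k\ln\left[1+(1-\delta)t_j\right],\tag{4}$$
*and consequently*
$$\mathbb H_k\le\frac s2\left\{\ln\left[2\pi e\,\frac{\operatorname{tr}(\Sigma)}s\right]-\sum_{j=1}^k\ln(1/f_j)\right\},\tag{5}$$
*where*
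$$f_j=1-\frac{1-\delta}s\,\frac{\beta_j\hat\lambda_j}{\beta_j\hat\lambda_j+\sigma^2}\in(0,1).$$

The idea is as follows. The entropy removed by $k$ measurements is $\frac12\ln\det(I+A^\intercal\Sigma A)$, where $A=\sigma^{-1}[a_1,\dots,a_k]$. Replacing $\Sigma$ by the smaller matrix $\widehat\Sigma-\delta\chi I$ can only decrease this quantity, and it makes the matrix inside the determinant diagonal.

**Remark 1.** Theorem 2 of [2] assumes $\|\widehat\Sigma-\Sigma\|\le\delta\chi/4^{K+1}$. It concludes (5), with the same $f_j$, but with $\operatorname{tr}(\Sigma)$ in place of $\operatorname{tr}(\Sigma)/s$. It is therefore contained in Theorem 1.

**Remark 2.** In [2] the entropy is written as $\ln[(2\pi e)^{s/2}\mathsf{Vol}(\Sigma_k)]$. Definition (2) takes $\mathsf{Vol}^2=\operatorname{pdet}$, in agreement with the Gaussian entropy formula and with the final computation of the proof in [2]. The verbal definition of $\mathsf{Vol}$ there omits the square root. This must be a slip: for $n=1$ and $\Sigma=\widehat\Sigma=2\chi$, the theorem would then imply $\ln\chi\le\frac12\ln(2\chi)$, which fails for $\chi>2$.

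### B. Power with model mismatch

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$. By (1), the algorithm with the correct covariance and $\tau=\chi$ spends
$$P_{\rm ideal}=\sigma^2\sum_{j=1}^s\left(\frac1\chi-\frac1{m_j}\right),\qquad m_j\triangleq\max\{\lambda_j,\chi\}.$$
Under mismatch, the threshold $\chi$ may miss the target precision. As in the proof of [2, Theorem 3], we compensate by lowering it. We lower it by a bound on the initial error, where [2] uses the error after $s$ updates.

**Theorem 2** (Extra power). *Suppose that (3) holds with $0<\delta\le1/2$, and run Algorithm 1 with $\tau=(1-\delta)\chi$. Then $\|\Sigma_K\|\le\chi$, the output satisfies $\|\hat x-x\|\le\varepsilon$ with probability at least $p$, and the total power obeys*
$$P_{\rm mismatch}\le P_{\rm ideal}+\frac{2\delta}{1-\delta^2}\,\frac{s\sigma^2}\chi.\tag{6}$$

**Remark 3.** Theorem 3 of [2] assumes $\|\widehat\Sigma-\Sigma\|\le\chi/4^{s+1}$. It bounds the extra power strictly by $(\frac{20}{51}s+\frac1{272}K_0)\sigma^2/\chi$, where $K_0$ counts the eigenvalues of $\Sigma$ above $\chi$. That hypothesis implies (3) with $\delta=1/16$, and then $2\delta/(1-\delta^2)=32/255<20/51$. So the result follows from (6).

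## IV. Numerical Examples

Both examples are evaluated in closed form, and neither is used in the proofs.

### A. Size of the bounds

Take $n=s=10$, $\sigma=\chi=1$, $\delta=1/2$, $\widehat\Sigma=4I$ and $\Sigma=3.5I$. Then $K=10$, $\beta_j=3/4$ and $t_j=3$. The entropy actually falls by $5\ln3.625\approx6.44$ nats. Inequality (4) guarantees a fall of $5\ln2.5\approx4.58$ nats, and the terms $f_j$ in (5) account for $50\ln(80/77)\approx1.91$ nats. The mismatch here is $1/2$, while the hypothesis of [2] permits about $1.2\times10^{-7}$.

### B. Sharpness of the hypothesis

For no $\delta\in(0,1)$ and $c>1$ can the right side of (3) be raised to $c\delta\chi$. To see this, choose $\delta'$ with $\delta<\delta'<\min\{1,c\delta\}$. Let $n=s=1$ and
$$\widehat\Sigma=(1+t)\chi,\qquad\Sigma=(1-\delta')\widehat\Sigma,\qquad t>0.$$
For small $t$, the mismatch $\delta'(1+t)\chi$ is below $c\delta\chi$. We have $K=1$, $t_1=t$, and
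$$\Sigma_1=\frac{\Sigma}{1+(1-\delta')t},\qquad f_1=\frac{1+\delta t}{1+t}.$$
Both (5) and the conclusion of [2, Theorem 2] assert that $\Sigma_1\le f_1\Sigma$. This is equivalent to $\delta'-\delta\le\delta(1-\delta')t$, which fails for small $t$.

## V. Conclusions and Discussions

The entropy and power bounds of [2] each follow from one comparison of $\Sigma$ with $\widehat\Sigma\mp\delta\chi I$. The entropy bound uses only $\Sigma\succeq\widehat\Sigma-\delta\chi I$, and the precision guarantee uses only $\Sigma\preceq\widehat\Sigma+\delta\chi I$. The exponential factors in the earlier hypotheses thus came from the method of proof. When $\widehat\Sigma$ is learned from samples or sketches, accuracy within a fixed fraction of $\chi$ is enough, however many measurements follow.

Our argument relies on the measurement vectors being eigenvectors of one assumed covariance matrix. It does not address the Gaussian mixture or one-sparse results of [2].

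## Appendix A. Backgrounds

We use two textbook facts about matrices [9].

**(F1)** If $XY$ and $YX$ are both defined, they have the same non-zero eigenvalues, with multiplicity. In particular, $\det(I+XY)=\det(I+YX)$.

**(F2)** If $X\preceq Y$ are symmetric, the $j$th largest eigenvalue of $X$ is at most that of $Y$. In particular, $0\preceq X\preceq Y$ implies $\det X\le\det Y$.

## Appendix B. Proofs

*Proof of Theorem 1.* Put $A=\sigma^{-1}[a_1,\dots,a_k]$ and $y=(y_1,\dots,y_k)^\intercal$. We first derive the information gain formula, allowing $\Sigma$ to be singular. Write $\Sigma=QQ^\intercal$ and $x=Qz$, with $Q\in\mathbb R^{n\times s}$ and $z\sim\mathcal N(0,I_s)$. The density of $z$ given $y$ is proportional to
$$\exp\left(-\tfrac12\|z\|^2-\tfrac12\|y/\sigma-A^\intercal Qz\|^2\right).$$
Hence $\Sigma_k=Q(I+Q^\intercal AA^\intercal Q)^{-1}Q^\intercal$, and (F1) gives
$$\operatorname{pdet}(\Sigma_k)=\frac{\det(Q^\intercal Q)}{\det(I+Q^\intercal AA^\intercal Q)}=\frac{\operatorname{pdet}(\Sigma)}{\det(I+A^\intercal\Sigma A)}.\tag{7}$$

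By (1), the columns of $A$ are orthogonal eigenvectors of $\widehat\Sigma$ with eigenvalues $\hat\lambda_j>\chi$. So (3) yields
$$A^\intercal\Sigma A\succeq A^\intercal(\widehat\Sigma-\delta\chi I)A=\operatorname{diag}\left(\frac{\beta_j(\hat\lambda_j-\delta\chi)}{\sigma^2}\right)_{j\le k}\succeq(1-\delta)\operatorname{diag}(t_j)_{j\le k}.$$
By (F2), $\det(I+A^\intercal\Sigma A)\ge\prod_{j\le k}[1+(1-\delta)t_j]$. Together with (7), this is (4).

For (5), note that $f_j\in(0,1)$ because $t_j>0$. Bernoulli's inequality gives
$$f_j^{\,s}\ge1-\frac{(1-\delta)t_j}{1+t_j}\ge1-\frac{(1-\delta)t_j}{1+(1-\delta)t_j}=\frac1{1+(1-\delta)t_j}.$$
The arithmetic-geometric mean inequality gives $\mathbb H_0\le\frac s2\ln[2\pi e\operatorname{tr}(\Sigma)/s]$. Substituting both bounds into (4) proves (5). ∎

*Proof of Theorem 2.* The $a_j$ are orthogonal, so $a^\intercal\mu=0$ whenever Step 3 is reached. Thus $\hat x=\sum_{j\le K}\hat\lambda_jy_ja_j/(\beta_j\hat\lambda_j+\sigma^2)$. Substituting $y_j=a_j^\intercal x+w_j$ gives $x-\hat x=D(x-v)$, where
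$$D=\sum_{j=1}^n\frac{\hat u_j\hat u_j^\intercal}{1+t_j},\qquad v=\frac1{\sigma^2}\sum_{j=1}^K\hat\lambda_jw_ja_j.$$
The vector $v$ is independent of $x$ and has covariance $\sum_j\hat\lambda_jt_j\hat u_j\hat u_j^\intercal$. Also $\Sigma\preceq\widehat\Sigma+\delta\chi I$ by (3), and $\hat\lambda_j/(1+t_j)=\min\{\hat\lambda_j,\tau\}$ by (1). So $x-\hat x$ is a centered Gaussian vector whose covariance $C$ satisfies
$$C\preceq\sum_{j=1}^n\frac{\hat\lambda_j(1+t_j)+\delta\chi}{(1+t_j)^2}\,\hat u_j\hat u_j^\intercal\preceq(\tau+\delta\chi)I=\chi I.$$
With $g\sim\mathcal N(0,I_n)$, it follows that
$$\mathbb P\{\|x-\hat x\|\le\varepsilon\}=\mathbb P\{g^\intercal Cg\le\varepsilon^2\}\ge\mathbb P\{\chi\|g\|^2\le\varepsilon^2\}=p.$$
Since $\hat x$ is a function of the observations, the law of total covariance gives $\Sigma_K\preceq C$. Hence $\|\Sigma_K\|\le\chi$.

It remains to count the power. By (3) and (F2), $\hat\lambda_j\le\lambda_j+\delta\chi$ for every $j$. For $j>s$ this gives $\hat\lambda_j\le\delta\chi\le\tau$, so $\beta_j=0$. For $j\le s$ it gives $\max\{\hat\lambda_j,\tau\}\le m_j+\delta\chi$. The function $m\mapsto1/m-1/(m+\delta\chi)$ is decreasing and $m_j\ge\chi$, so
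$$\frac{\beta_j}{\sigma^2}-\left(\frac1\chi-\frac1{m_j}\right)\le\frac1\tau-\frac1\chi+\frac1{m_j}-\frac1{m_j+\delta\chi}\le\frac1{(1-\delta)\chi}-\frac1{(1+\delta)\chi}=\frac{2\delta}{(1-\delta^2)\chi}.$$
Summing over $j\le s$ proves (6). ∎
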